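# Agent Memory as Lookups and Counters: Bounded Scans of Long Logs Reduce to Queries under Every Strongly Connected Finite-State Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a bounded memory of an event log know more about the current state than a few exact lookups would reveal? We consider $K$ keys, each updated by the same fixed finite automaton. A procedure may reread the log in both directions and compute without limit, but it carries at most $B$ bits across each point of the log. Recursive memories and multi-pass streaming algorithms are special cases. Suppose the automaton is strongly connected and the procedure solves a task about the final state on all logs of a sufficiently large polynomial length. We prove that $O(B\log^3K)$ adaptive queries solve the same task, with an arbitrarily small constant increase in error. A query either looks up one key or evaluates a modular count that ignores the order of events. Conversely, each query costs $O(1)$ bits. On such logs, compression therefore beats lookups by more than a polylogarithmic factor on some task exactly when the automaton contains a modular counter. For an arbitrary finite automaton with a binary decision, lookups alone suffice for all tasks about the decisions whenever exchanging a repeatable event with another event can change the decision. For access logs, one withdrawal per key is enough.

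## 1 Introduction

An agent that acts on a long log can keep a compressed account of it, or it can select a few records and read them exactly. Guo and Guo [1] study this choice on access logs, where later events supersede earlier ones. They count the exact state and bound several rules for retaining raw lines. In their first domain, a retriever that follows the dependencies of the query matches an explicit filter at 256 events, while summaries and ledgers kept by a model do badly.

This might only be a weakness of present models. A better encoder might pack into $B$ bits something that no selection of about $B$ records reveals. An encoder that sees the final state certainly can, since one bit holds the parity of all decisions. This paper determines what an encoder can do when it must work from the log. The results concern long worst-case logs and hold up to a polylogarithmic factor.

**A bounded memory is lookups and counters.** Call an update rule strongly connected if every state of a key can be reached from every other. Under any such finite rule, a procedure that carries $B$ bits across each point of the log can be replaced by $O(B\log^3K)$ queries (Theorem 5). Each query reads one key or returns a weighted modular count of events. The task is arbitrary. It may be an estimate, a search, a promise problem, or a list of answers to all the questions that might be asked later.

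**The rule decides whether compression can help.** If the rule contains a modular counter, some task takes $O(1)$ bits of memory and $K$ lookups. If a strongly connected rule contains none, lookups are near optimal for every task (Corollary 6). This is the case whenever each event leaves some state unchanged.

**One order effect is enough.** Rules with source ranks need not be strongly connected. For tasks about a binary decision we need only one repeatable event whose order relative to another event matters (Theorem 7). A grant and a withdrawal form such a pair.

**Rereading is covered.** Reading the newest lines first is the natural response to supersession. The results allow this, and any other movement over the log, as long as all bits carried across a point are charged.

**Contributions.**

1. A characterization of bounded memory by query complexity, for every strongly connected finite rule and every task about the state. The published equivalences of this kind that we know concern commuting updates and forward passes [2, 3, 4, 6].
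2. A reduction to lookups alone for the decisions of any finite rule in which a repeatable event has an order effect.
3. Three random pieces of log that hide an overwrite, a sum and a swap from two-way procedures (Section 3), and a proof that they suffice to reach every state of a strongly connected rule (Section 4).

## 2 Theory: rules, scans and queries

### 2.1 Model

**Definition 1 (Rule and log).** A *rule* has a finite state set $Q$, an initial state $q_0$ and a finite set of events, each a map $q\mapsto qa$ on $Q$. Words of events act from left to right. A *log* on $K$ keys is a sequence of lines, each null or a pair $(i,a)$ of a key and an event. The *track* of key $i$ is the word of its events, and its final state $x_i$ is the image of $q_0$ under that word. A *task* gives a nonempty set of acceptable outputs for each $x\in Q^K$.

Throughout, $K\ge3$. Constants, including those in $O(\cdot)$, depend only on the rule and on the fixed words used with it.

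**Definition 2 (Scan).** A *scan* of logs of length $T$ has $T+1$ processors in a row. Processor $t\le T$ holds line $t$, and all share random coins that are independent of the log. One processor is active at a time, starting with the last. It sends a nonempty bit string to a neighbour, which becomes active. The string and the neighbour are arbitrary functions of the sender's position, its line, the coins and the messages it has sent and received. The last processor ends the run with an output. The scan has *width* $B\ge1$ if, for all logs and coins, at most $B$ bits in total cross each gap between neighbours.

A recursive memory of $R\ge1$ bits in the sense of [1] is a scan of width $O(R)$, even if its updates are randomized and depend on time. Making $p$ passes with such a memory, in either direction, takes width $O(pR)$.

**Definition 3 (Counters and queries).** A *counter* of the rule is a map $\phi:Q\to\mathbb R/\mathbb Z$ such that $\phi(qa)-\phi(q)$ depends only on the event $a$. A *lookup* returns $x_i$ for a chosen key $i$. A *counter query* chooses a counter $\phi_i$ for each key and returns $\sum_i\phi_i(x_i)$. A *query algorithm* makes such queries adaptively and may be randomized.

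**Proposition 4 (Queries are cheap).** *An algorithm that makes $d\ge1$ queries can be run by a scan of width $O(d)$, on logs of any length.*

*Proof.* A lookup is a forward pass that carries the state of one key. A counter query equals the known constant $\sum_i\phi_i(q_0)$ plus one increment per line. Every event $a$ has a cycle of length at most $|Q|$, so all increments are multiples of $1/|Q|!$, and a forward pass can carry their sum in $O(1)$ bits. A backward pass then gives the answer to every processor, which determines the next query. ∎

### 2.2 What a bounded memory can compute

**Theorem 5 (Lookups and counters suffice).** *For every strongly connected rule there is a constant $C$ with the following property. For all $T\ge CK^5\log K$ there are random logs $L_x$ of length $T$, indexed by $x\in Q^K$, such that:*

*(a) the final state of $L_x$ is $x$ with probability at least $1-C/K^2$;*

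*(b) every scan of width $B$ has a query algorithm that, on every $x$, makes at most $CB\log^3K$ queries in expectation and whose output is within total variation $C/K^2$ of the scan's output on $L_x$.*

The logs depend on neither the scan nor the task. The proof is in Section 4.

Let $\mathrm W_\varepsilon(F)$ be the least width that solves task $F$ with error at most $\varepsilon$ on every log of length $T$. Let $\mathrm D_\varepsilon(F)$ be the least $d\ge1$ such that $d$ queries solve it with error at most $\varepsilon$ on every $x$.

**Corollary 6 (Characterization and dichotomy).** *For a strongly connected rule, $T$ as in Theorem 5, every task $F$ and every $\eta\in(0,1)$,*
$$\mathrm W_\varepsilon(F)=O\bigl(\mathrm D_\varepsilon(F)\bigr),\qquad \mathrm D_{\varepsilon+\eta}(F)=O\bigl(\eta^{-1}\,\mathrm W_\varepsilon(F)\log^3K\bigr).$$
*If every counter is constant, these bounds hold with lookups alone. Otherwise some task is solved exactly by a recursive memory of $O(1)$ bits and needs $K$ lookups for any error below $\frac12$.*

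*Proof.* The first bound is Proposition 4. For the second, stop the algorithm of Theorem 5 after $2\eta^{-1}CB\log^3K$ queries. By Markov's inequality its error is at most $\varepsilon+\eta/2+2C/K^2$. If $2C/K^2>\eta/2$, then $K=O(1/\eta)$ and we look up every key instead.

Constant counters give no information. If $\phi(q)\ne\phi(q')$, take the task $\sum_i\phi(x_i)$. For $x$ uniform on $\{q,q'\}^K$, any guess made with one key unread is wrong with probability at least $\frac12$. ∎

An event that fixes some state has increment zero in every counter. So if every event of a strongly connected rule fixes some state, all counters are constant. Examples are overwritten values, quotas that saturate at both ends, and a permission stored together with the parity of the number of times it has changed. The last rule has no reset word and counts modulo two, yet lookups are near optimal for all its tasks.

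### 2.3 Rules with irreversible events

Call a word $g$ *repeatable* if $g^{n+1}$ and $g$ act identically on $Q$ for some $n\ge1$. Every word has a repeatable power.

**Theorem 7 (An order effect forces lookups).** *Take any rule and a decision $\delta:Q\to\{0,1\}$. Suppose there are words $u,g,y,v$, with $g$ repeatable, such that*
$$\delta(q_0\,u\,g\,y\,v)\ne\delta(q_0\,u\,y\,g\,v).$$
*Then Theorem 5 holds with the decision vector $(\delta(x_i))_{i\le K}$ in place of the state, and with lookups of single decisions as the only queries. The two bounds of Corollary 6 hold, with these queries, for every task about the decision vector.*

In the access process of [1], let $g$ be a grant without a lease and $y$ a withdrawal of the same rank. The logs in the proof then withdraw each key at most once. Further ranks, leases, groups and windows only add possible logs. Every randomized query lower bound thus becomes a memory lower bound for that process, with a loss of $O(\log^3K)$.

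**Remark 8 (Some hypothesis is needed).** Let the only event set a bit to one for ever. This rule has only constant counters. One bit of memory tells whether any key is set, which takes $\Omega(K)$ lookups.

**Remark 9 (A single cut does not give the bound).** Let events overwrite values in $\mathbb F_4$. By the Gilbert–Varshamov bound there is a linear code of dimension $\Omega(K)$ and distance above $2K/3$. By counting, for a small $c>0$ some linear functional $\lambda$ on the code is not spanned by any $cK$ coordinates. Computing $\lambda(x)$ for a codeword $x$ therefore takes $\Omega(K)$ lookups, and width $\Omega(K/\log^3K)$. Yet two parties holding the two sides of any cut need only two bits. If the later side writes at least $K/3$ keys, it knows $x$. Otherwise $x$ is the codeword nearest to the state at the cut, and the earlier side can send $\lambda$ of that codeword.

## 3 Three blocks that hide their content

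Fix the coins of a scan of width $B$. We may assume $B\le K$, since otherwise an algorithm can look up every key and draw the log itself. We treat a fixed word on one key as one line, padding words with null lines to a common length. Information is measured in nats.

### 3.1 Blocks and simulators

An interval of processors receives a message at one end and later replies at one end. Extend the processors' rules arbitrarily to all message histories, and let a processor *abort* the run instead of exceeding the budget of a gap. This changes nothing on real logs.

An *environment* is a deterministic strategy that, given the exchange so far, stops or sends another message within the budget to either end of the interval. The *transcript* lists the incoming messages and the replies, with an abort counted as a reply. It has at most $2B$ message bits. Marking each bit with its side and with whether it ends a message shows that there are at most $e^{6B}$ transcripts.

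Let $A(\gamma)$ be the set of contents of the interval that give the replies in $\gamma$ to the incoming messages in $\gamma$. This set does not depend on the environment. For a fixed environment, the sets of the complete transcripts partition the contents.

When an interval is divided into parts, a *history* lists the messages among the parts and the environment up to some step. By induction on the steps, a possible history occurs exactly when each part $t$ has its content in $A(\gamma_t)$, where $\gamma_t$ is that part's transcript. Independent parts therefore stay independent given a history. We call this the *product property*.

A *block* is an interval with random content whose law depends on a parameter. A *simulator* replies to incoming messages and reads the parameter only through queries. It has *error* $\epsilon$ and *cost* $c$ if, for every parameter and environment, its transcript is within total variation $\epsilon$ of the true one and it makes at most $c$ queries in expectation.

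**Lemma 10 (Concatenation).** *For blocks that are independent given their parameters, errors and costs add under concatenation.*

*Proof.* Replace the blocks by their simulators one at a time. Once their randomness is fixed, the other blocks, real or simulated, form an environment together with the outer one. This bounds each replacement error, and also each cost in the fully simulated system. ∎

### 3.2 Hiding an overwrite

We will place a useful line among many irrelevant ones. The first lemma shows that a scan cannot concentrate on the useful line. Its proof is the disjointness argument of Bar-Yossef, Jayram, Kumar and Sivakumar [12], applied to a score.

**Lemma 11 (Exchange).** *Let $(a_i,b_i)$ be independent pairs of finite random variables. Alice holds the $a_i$ and Bob the $b_i$. They run a deterministic protocol whose transcript $\gamma$ takes at most $e^{6B}$ values. Let $c_i\in[0,1]$ be a function of $\gamma$ and Alice's input. Suppose that for each $i$ there are laws $\mathcal A_0,\mathcal A_1,\mathcal B_0,\mathcal B_1$ such that the law of $(a_i,b_i)$ is at least $\kappa$ times each of*
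$$\mathcal A_0\otimes\mathcal B_0,\qquad \mathcal A_0\otimes\mathcal B_1,\qquad \mathcal A_1\otimes\mathcal B_1 .$$
*Write $\mathbb E_i^*$ for expectation when pair $i$ alone is drawn from $\mathcal A_1\otimes\mathcal B_0$ instead. Then*
$$\sum_i\mathbb E_i^*c_i=O\Bigl(\kappa^{-1}\Bigl(B+\sum_i\mathbb E\,c_i\Bigr)\Bigr).$$

*Proof.* Put $S_1=\mathcal A_0\otimes\frac12(\mathcal B_0+\mathcal B_1)$ and $S_2=\frac12(\mathcal A_0+\mathcal A_1)\otimes\mathcal B_1$. The law of pair $i$ is at least $\frac\kappa2(S_1+S_2)$, so it can be generated as follows. With probability $\kappa/2$ each, set $\zeta_i=1$ or $2$ and draw from $S_{\zeta_i}$, using a fair bit $\xi_i$ to choose between its two terms. Otherwise draw from the remainder, let $\zeta_i$ record the pair, and leave $\xi_i$ unused. The $\xi_i$ are independent given $\zeta$, so $\sum_iI(\xi_i;\gamma\mid\zeta)\le6B$.

Fix $i$ and $\zeta_{-i}$. Let $P_{rs}$ be the law of $\gamma$ when pair $i$ has law $\mathcal A_r\otimes\mathcal B_s$. Write $h^2(P,P')=1-\sum\sqrt{PP'}$ for the squared Hellinger distance. A sample from $P$ or $P'$ has information at least $\frac12h^2(P,P')$ about the fair bit that chose between them, by $\mathrm{KL}\ge2h^2$ and the triangle inequality. Hence
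$$\sum_i\mathbb E\bigl[h^2(P_{00},P_{01})+h^2(P_{01},P_{11})\bigr]\le24B/\kappa. \tag{1}$$

Given $\zeta_{-i}$, the two inputs are independent under each of the four laws. So $P_{rs}(\gamma)=F_r(\gamma)G_s(\gamma)$ for nonnegative $F_r,G_s$. Using $\sqrt{F_0F_1}\le\frac12(F_0+F_1)$ and then the triangle inequality,
$$h^2(P_{10},P_{11})\le2h^2(P_{00},P_{11})\le4h^2(P_{00},P_{01})+4h^2(P_{01},P_{11}). \tag{2}$$

Alice's input given $\gamma$ has the same law in cases $10$ and $11$. So $c_i$ has the same conditional mean $\bar c(\gamma)\in[0,1]$ in both. The inequality $P\le2P'+2(\sqrt P-\sqrt{P'})^2$ gives
$$\mathbb E_{10}\,\bar c\le2\,\mathbb E_{11}\,\bar c+4h^2(P_{10},P_{11}).$$
Average over $\zeta_{-i}$. The average of $\mathbb E_{11}\bar c$ is at most $\mathbb E\,c_i/\kappa$ by hypothesis. Sum over $i$ and use (1) and (2). ∎

Information bounds control sums of squared biases. A simulator pays for a lookup with probability proportional to the bias itself, which can be much larger. The next construction closes this gap by making the scan compress twice.

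Fix words $e_1,\dots,e_{n-1}$ with $n\ge2$, and let $e_0$ be the empty word. Put $\Sigma=\{0,\dots,n-1\}$ and $m=K^2$. A *round* consists of $m$ cells, each with one line per key. Each key has one of three *roles*.

- An *absent* key has no slot.
- A *carrier* has a slot in one uniformly random cell.
- A *noise* key has a slot in each cell independently with probability $\frac12$.

Each slot gets an independent uniform value $v\in\Sigma$ and shows the word $e_v$. All other lines are null. Let $W$ be the set of carriers, and for $i\in W$ let $\tau_i$ be its cell and $Y_i$ its value. Let $\mu$ be the law of the round given the roles. For a transcript $\gamma$ of the round with $\mu(A(\gamma))>0$, define
$$\ell_{i,v}(\gamma)=n\,\mu\bigl(Y_i=v\mid A(\gamma)\bigr),\qquad w_i(\gamma)=\min_{\gamma'\preceq\gamma}\ \min_{v\in\Sigma}\ \ell_{i,v}(\gamma').$$
Here $\gamma'$ ranges over the empty transcript and the prefixes of $\gamma$ that end in a reply.

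**Lemma 12 (A round leaves little total bias).** *Fix an environment and a set $Z$ of keys. Give the keys of $Z$ independent uniform roles, and let the others be absent. Then the complete transcript satisfies*
$$\mathbb E\sum_{i\in W}\bigl(1-w_i(\gamma)\bigr)=O(B\log K).$$

*Proof.* **Squared biases in the cells.** Let $S_t$ be the set of keys with a slot in cell $t$. Let $A_t\subseteq\Sigma^{S_t}$ be the value vectors consistent with that cell's complete transcript. For $i\in S_t$, let $c_t(i)$ be the squared total variation between coordinate $i$ of a uniform element of $A_t$ and the uniform law on $\Sigma$. For other keys put $c_t(i)=0$. Pinsker's inequality and subadditivity of entropy give
$$\sum_ic_t(i)\le\tfrac12\ln\bigl(n^{|S_t|}/|A_t|\bigr).$$
Given all slots and the other cells, the possible sets $A_t$ partition $\Sigma^{S_t}$ into at most $e^{6B}$ parts. So $\mathbb E\sum_ic_t(i)\le3B$.

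Apply Lemma 11 to the keys of $Z$. Alice holds the slots and values of cell $t$. Bob holds those of the other cells and runs the environment. Take $\mathcal A_0$ to be no slot and $\mathcal A_1$ a slot with a uniform value. Take $\mathcal B_0$ to be no slots and $\mathcal B_1$ the law of a noise key. The hypothesis holds with $\kappa=\frac16$. The event that $i$ is a carrier with $\tau_i=t$ has probability $1/(3m)$, and given it the pair has law $\mathcal A_1\otimes\mathcal B_0$. Summing over $t$,
$$\mathbb E\sum_{i\in W}c_{\tau_i}(i)=O(B). \tag{3}$$

**Biases at the ends of the round.** Let $\sigma$ denote all roles and slots, and $\Gamma$ the complete history of the cells. Let $W'$ be the carriers that share a cell with no other carrier, so that $\mathbb E|W\setminus W'|\le K^2/m=1$. Put
$$\theta_{i,v}=1-n\Pr(Y_i=v\mid\sigma,\Gamma),\qquad\lambda=\frac1{2n}.$$
Then $|\lambda\theta_{i,v}|\le\frac12$ and $\theta_{i,v}^2\le n^2c_{\tau_i}(i)$. The $Y_i$ with $i\in W'$ are independent given $(\sigma,\Gamma)$, by the product property. For every fixed vector $\mathbf v=(v_i)$ we therefore have
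$$\mathbb E\Bigl[\prod_{i\in W'}(1+\lambda\theta_{i,v_i})\Bigm|\sigma\Bigr]=\mathbb E\Bigl[\prod_{i\in W'}\bigl(1+\lambda-\lambda n\mathbf 1\{Y_i=v_i\}\bigr)\Bigm|\sigma\Bigr]=1.$$
Since $1+s\ge e^{s-s^2}$ for $|s|\le\frac12$, the variable
$$X_{\mathbf v}=\sum_{i\in W'}\bigl(\lambda\theta_{i,v_i}-\lambda^2\theta_{i,v_i}^2\bigr)$$
satisfies $\mathbb E[e^{X_{\mathbf v}}\mid\sigma]\le1$.

Let $v_i(\gamma)$ minimize $\ell_{i,v}(\gamma)$. Given $\sigma$, the vector $\mathbf v(\gamma)$ takes at most $e^{6B}$ values. Summing over them and using Jensen's inequality gives $\mathbb E X_{\mathbf v(\gamma)}\le6B$. Put $M_i=1-\min_v\ell_{i,v}(\gamma)$. Since $\Gamma$ determines $\gamma$,
$$\mathbb E\sum_{i\in W}M_i=\mathbb E\sum_{i\in W}\theta_{i,v_i(\gamma)}\le1+\frac{6B}\lambda+\lambda n^2\,\mathbb E\sum_{i\in W}c_{\tau_i}(i)=O(B),$$
where the last step is (3).

**Prefixes.** Given the roles, $1-\min_v\ell_{i,v}$ is a submartingale with values in $[0,1]$ along the prefixes of $\gamma$. Its last value is $M_i$ and its maximum is $1-w_i(\gamma)$. Integrating Doob's maximal inequality over thresholds in $[1/K,1]$ gives $\mathbb E(1-w_i)\le1/K+(\ln K)\,\mathbb EM_i$, conditionally on the roles. Sum over the carriers and average. ∎

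**Lemma 13 (Delaying a lookup).** *Fix the roles and a carrier $i$. A round with law $\mu(\cdot\mid Y_i=v)$ has an exact simulator that looks up $v$ at most once. Given the transcript $\gamma$, it has done so with probability $1-w_i(\gamma)/\ell_{i,v}(\gamma)$.*

*Proof.* The true probability of the replies in $\gamma$ is $p_v(\gamma)=\mu(A(\gamma))\ell_{i,v}(\gamma)$. Put $r(\gamma)=\mu(A(\gamma))w_i(\gamma)$, and let both be zero if $\mu(A(\gamma))=0$. Then $r$ does not depend on $v$, and $r\le p_v$.

For a new incoming message, let $\gamma'$ range over the extensions of $\gamma$ by that message and a reply. Then $\sum p_v(\gamma')=p_v(\gamma)$ and $\sum r(\gamma')\le r(\gamma)$. A simulator that does not yet know $v$ moves to $\gamma'$ with probability $r(\gamma')/r(\gamma)$, and with the remaining probability looks up $v$. One that knows $v$, including one that has just looked it up, chooses $\gamma'$ with probability proportional to $p_v(\gamma')-r(\gamma')$.

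We claim that it reaches $\gamma$ without a lookup with probability $r(\gamma)$, and with one with probability $p_v(\gamma)-r(\gamma)$. This holds for the empty transcript. If it holds for $\gamma$, the mass that knows $v$ when choosing the next reply is $p_v(\gamma)-\sum r(\gamma')=\sum\bigl(p_v(\gamma')-r(\gamma')\bigr)$. So it holds for every $\gamma'$. ∎

**Proposition 14 (Overwrite block).** *Fix a further word $y$. For $z\in\Sigma^K$ there is a block of $O(K^5\log K)$ lines in which, with probability at least $1-2/K^2$, every key $i$ has a track of the form*
$$(\text{a product of words }e_v)\cdot y\cdot e_{z_i}^{\,k},\qquad k\ge1.$$
*It has a simulator of error zero and cost $O(B\log^3K)$ in lookups of $z$. The same holds with the three factors in reverse order.*

*Proof.* **Construction.** There are $\lceil3\log_2K\rceil$ phases. All keys start unmarked. At the start of a phase, each unmarked key is marked with probability $\frac12$. The newly marked keys are the *targets* of the phase, and each receives $y$. Then come $m$ rounds. In each round, independently:

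- an unmarked key takes a uniform role;
- a target $i$ is a carrier with value $z_i$ with probability $p=3\ln K/m\le\frac12$, and is otherwise absent;
- a key marked in an earlier phase is absent.

A key is never marked with probability at most $K^{-3}$. A target is never a carrier in its phase with probability $(1-p)^m\le K^{-3}$. This proves the claim about the tracks.

**Simulation.** Draw all marks and roles. A round that carries no target is drawn outright. If a round carries two or more targets, look them up and draw it outright. These lookups cost at most $mK^2p^2=O(\log^2K)$ per phase. For a round that carries exactly one target, use Lemma 13. The product property shows that the simulation is exact.

For a carrier $i$ of round $t$ put $c'_t(i)=1-w_i(\gamma_t)/\ell_{i,Y_i}(\gamma_t)$, and for other keys put $c'_t(i)=0$. By Lemma 13 and the product property, the remaining cost is at most
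$$\mathbb E\sum_t\ \sum_{\text{targets }i\text{ carried in }t}c'_t(i), \tag{4}$$
with the expectation taken under the true law.

**Cost.** Fix a round $t$ and condition on all earlier phases. We first bound $\mathbb E\sum_ic'_t(i)$ over all keys. A target is carried in round $t$ with probability at most $Kp$, and this case contributes at most $K^2p=O(\log K)$. In the other case, condition on the marks and on all other rounds. Lemma 12 then applies to the unmarked keys. Averaging over $Y_i$ given the roles and $\gamma_t$ turns $c'_t(i)$ into $1-w_i(\gamma_t)$. Hence $\mathbb E\sum_ic'_t(i)=O(B\log K)$.

Now apply Lemma 11 to the keys that were unmarked before this phase. Alice holds the roles, slots and values of round $t$, and Bob holds everything else. Let $\mathcal A_0$ be the law of an absent key and $\mathcal A_1$ that of a carrier with value $z_i$. Let $\mathcal B_0$ be the law of the key's other data given that it is a target of this phase, and $\mathcal B_1$ the law given that it is not. The hypothesis holds with $\kappa=1/(6n)$.

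Key $i$ is a target carried in round $t$ with probability $p/2$, and its pair then has law $\mathcal A_1\otimes\mathcal B_0$. So round $t$ contributes $O(pB\log K)$ to (4). There are $O(m\log K)$ rounds, which gives $O(B\log^3K)$. The argument never distinguishes left from right, so it also covers the reversed block. ∎

### 3.3 Hiding a sum

Fix $n\ge1$ and let $X=\mathbb Z_n^K$. The *sum block* with parameter $u\in X$ has $N=C_0K$ cells, where $C_0$ is a large constant. They hold $z_1,\dots,z_N\in X$, uniform subject to $\sum_tz_t=u$. For a fixed word $g$, cell $t$ shows $g^k$ on key $i$, where $k\in\{1,\dots,n\}$ represents $z_t(i)$. A *linear query* returns $\chi(u)$ for a character $\chi$ of $X$.

**Proposition 15 (Sum block).** *The sum block has a simulator of error at most $K^{-2}$ that never makes more than $O(B)$ linear queries.*

*Proof.* Let $P$ be the law with independent uniform cells, and let $P_u$ be $P$ conditioned on the sum being $u$. Then $P_u\le|X|P$. Under $P$, given a history $\Gamma$, the cells are independent and uniform on sets $A_t$. Put $\rho_t(\chi)=|\mathbb E_{z\in A_t}\chi(z)|$, and call $\chi$ *heavy* if $\sum_t\rho_t(\chi)\ge N/2$.

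The simulator generates the history one step at a time. Let $V$ be the group generated by its queries. Before each step it queries heavy characters outside $V$, in a fixed order and updating $V$, until none is left. The list of queries is thus a function of the history.

**One step.** Suppose cell $s$ must reply. Let $f$ be the density of $\sum_{t\ne s}z_t$ under $P(\cdot\mid\Gamma)$, relative to the uniform law. Under $P_u(\cdot\mid\Gamma)$, the value $z\in A_s$ has probability proportional to $f(u-z)$, and
$$\mathbb E_{z\in A_s}f(u-z)=P_u(\Gamma)/P(\Gamma).$$
Let $f_V$ keep only the Fourier terms of $f$ that lie in $V$. It is the average of $f$ over cosets of the common kernel of $V$, so it is nonnegative. The answers to the queries determine $f_V(u-z)$ for every $z$. The simulator draws $z\in A_s$ in proportion to $f_V(u-z)$ and gives the reply of $z$. It aborts if all weights vanish.

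A character outside $V$ is not heavy, so the AM–GM inequality gives $\prod_{t\ne s}\rho_t(\chi)\le6\cdot2^{-N}$. Hence $\|f-f_V\|_\infty\le\Delta:=6|X|2^{-N}$, and the step errs by at most $\Delta P(\Gamma)/P_u(\Gamma)$ in total variation. Averaged under $P_u$ this is at most $\Delta$. There are $O(NB)$ steps, so the total error is $O(NB\Delta)$.

**The number of queries.** Put $d=32(6B+1)$. We bound the $P$-probability that the list reaches $\chi_1,\dots,\chi_d$. When $\chi_j$ is chosen, pick unit complex numbers $\omega_{j,t}$ with $\omega_{j,t}\,\mathbb E_{z\in A_t}\chi_j(z)=\rho_t(\chi_j)$. Given the history at that moment, Hoeffding's inequality shows that $\sum_t\operatorname{Re}\,\omega_{j,t}\chi_j(z_t)\ge N/4$ except with probability $e^{-N/32}$. If this holds for all $j\le d$, then
$$\sum_{t\le N}\sum_{j\le d}\operatorname{Re}\,\omega_{j,t}\chi_j(z_t)\ge dN/4. \tag{5}$$

A complete history determines all $\chi_j$ and $\omega_{j,t}$. Fix one such choice, and let the $z_t$ be uniform and independent, without conditioning on the history. Each $\chi_j$ lies outside the group generated by its predecessors, so it has mean zero given their values. By Azuma's inequality, (5) has probability at most $e^{-dN/32}$. There are at most $e^{6BN}$ complete histories. The list therefore reaches length $d$ with $P$-probability at most $de^{-N/32}+e^{-N}$.

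Let the simulator abort instead of making query $d$. Its error is at most $O(NB\Delta)+|X|(de^{-N/32}+e^{-N})$. Since $B\le K$, this is at most $K^{-2}$ when $C_0$ is large. ∎

### 3.4 Hiding a swap

For a subgroup $R$ of a finite abelian group, let $R^\perp$ be the group of characters that are trivial on $R$.

**Lemma 16 (Masked queries).** *Let $u$ be uniform on a coset $\bar u+R$. Adaptive linear queries to $u$ can be answered with the exact joint law from the values $\chi(\bar u)$ for $\chi\in V\cap R^\perp$, where $V$ is generated by the queries up to and including the current one. Each query adds at most one generator to $V\cap R^\perp$.*

*Proof.* The map $\chi\mapsto\chi(u)$ is a character of $V$. By duality it is uniform among the characters of $V$ that agree with $\chi\mapsto\chi(\bar u)$ on $V\cap R^\perp$. Condition this known law on the earlier answers and draw the next one. When $V$ grows to $V'$, the group $(V'\cap R^\perp)/(V\cap R^\perp)$ embeds in the cyclic group $V'/V$, so it is cyclic. ∎

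**Proposition 17 (Swap block).** *Fix words $g,y$ and $n\ge1$. For $z\in\{0,1\}^K$ there is a block of $O(K^2)$ lines in which each key $i$ has a track $g^kyg^l$ with $k,l\ge1$, $k\equiv-z_i$ and $l\equiv z_i\pmod n$. It has a simulator of error at most $3K^{-2}$ and cost $O(B)$ in lookups of $z$.*

*Proof.* Use three sum blocks. Draw independent uniform $s_i\in\{1,2\}$, and give key $i$ the word $y$ just after block $s_i$. Let $R\le X^3$ be generated by one vector per key, supported on that key. This vector is $(0,1,-1)$ if $s_i=1$ and $(1,-1,0)$ if $s_i=2$. Draw the three totals uniformly from $(-z,0,z)+R$. The mask changes neither the total before $y$ nor the total after it, so the tracks are as stated.

The simulator draws $s$, runs the three simulators of Proposition 15, and answers their queries by Lemma 16. Identify a character $\chi$ of $X^3$ with a triple $(a,b,c)\in X^3$. Its value at $(-z,0,z)$ depends only on the keys in
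$$S(\chi)=\{i:a_i\ne c_i\}.$$
It is therefore enough to look up the union of the sets $S(\chi)$ over $\chi\in V\cap R^\perp$. A uniform element of this group has each key of the union in its set with probability at least $\frac12$. So the union is at most twice as large as the largest set.

Fix the coins of the three simulators. The queries of each are determined by its incoming messages and by $O(B)$ answers. So there are $e^{O(B)}$ possible groups $V$, each of size $e^{O(B)}$. Their union $\mathcal L$ has size $e^{O(B)}$ and does not depend on $s$.

Membership in $R^\perp$ requires $b_i=c_i$ when $s_i=1$ and $a_i=b_i$ when $s_i=2$. For $i\in S(\chi)$, at most one value of $s_i$ allows this. Hence the probability that some $\chi\in\mathcal L\cap R^\perp$ has $|S(\chi)|\ge r$ is at most $|\mathcal L|2^{-r}$. The largest set has expected size $O(B)$. ∎

## 4 Assembling the log

In both proofs, fixed words and null padding are simulated at no cost. The query algorithm draws the scan's coins and runs the last processor as the environment of the concatenated simulators. Products of words are compared by their action on $Q$.

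### 4.1 One order effect

*Proof of Theorem 7.* Let $g^{n+1}=g$ and put $e=g^n$, so that $e^2=e$ and $eg=ge=g$. Place each of the words
$$gy,\qquad gye,\qquad eyg,\qquad yg$$
between $u$ and $v$. The first and last give different decisions, so two consecutive ones do. Each consecutive pair is realized by one block with a bit per key.

- For $gy$ and $gye$, write $g$ and then an overwrite block with $e_1=e$.
- For $gye$ and $eyg$, write $g$ and then a swap block.
- For $eyg$ and $yg$, write a reversed overwrite block with $e_1=e$ and then $g$.

Precede the chosen piece by $u$ and follow it by $v$ on every key. The bit of key $i$ is its decision or the complement of its decision. Proposition 14 or 17 gives the simulation, and the proof of Corollary 6 gives the two bounds. ∎

### 4.2 Every strongly connected rule

*Proof of Theorem 5.* Let $M$ be the finite monoid of maps on $Q$ induced by words, and fix a word for each element.

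**A group inside the rule.** Choose an idempotent $e\in M$ with the smallest possible image, by taking a suitable power of any map with the smallest image. By minimality, every element of $H=eMe$ permutes $Qe$, and it is determined by this permutation. So $H$ is a group with identity $e$. Put $p_0=q_0e$, and let $H_0$ be the stabilizer of $p_0$ in $H$.

Let $H_1$ be the normal subgroup generated by all commutators and all elements
$$(euve)^{-1}(eueve),\qquad u,v\in M. \tag{6}$$
The subgroup $H_0H_1$ contains all commutators, so it is normal and $G=H/(H_0H_1)$ is abelian. Write $G$ additively, and let $\pi:H\to G$ be the quotient map.

**The quotient gives counters.** Put $\psi(w)=\pi(ewe)$. By (6), $\psi(uv)=\psi(u)+\psi(v)$. By strong connectivity, each state $q$ equals $p_0w_q$ for some $w_q\in M$. Define $\Phi(q)=\psi(w_q)$. This does not depend on the choice of $w_q$, because $p_0w=p_0w'$ implies $(ewe)(ew'e)^{-1}\in H_0$. It follows that
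$$\Phi(qa)=\Phi(q)+\psi(a).$$
So every character of $G$ composed with $\Phi$ is a counter, once the unit circle is identified with $\mathbb R/\mathbb Z$. Evaluating a character of $G^K$ at $(\Phi(x_i))_i$ is one counter query.

**Each state is a group move followed by an overwrite.** Put $h_q=ew_qe\in H$ and $f_q=h_q^{-1}w_q\in M$. Then
$$ef_q=f_q,\qquad f_qe=e,\qquad f_qf_{q'}=f_{q'},\qquad p_0h_qf_q=q. \tag{7}$$
The third identity follows from the first two.

**Switches.** The group $H_1$ is generated by the commutators and the conjugates of the elements (6). For each such generator $\nu$ we build a *switch*. This is a block with one bit per key that acts as $e$ when the bit is $0$ and as $\nu$ when it is $1$.

- For $\nu=y^{-1}g^{-1}yg$ with $g,y\in H$, write $y^{-1}$ and then a swap block with $n=|H|$.
- For $\nu=h^{-1}(euve)^{-1}(eueve)h$, write $h^{-1}(euve)^{-1}$, then an overwrite block with $e_1=e$ and $y=u$, and then $veh$. The first factor lies in $H$, so it absorbs the copies of $e$ that precede $u$.

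List all generators, and repeat the list $|H_1|$ times. Every element of $H_1$ is a product of at most $|H_1|$ generators, so some setting of this fixed sequence of switches produces it.

**The log.** Enumerate $H$ as $g_1,\dots,g_n$. For each key independently, draw $c(i)\in\mathbb Z_n^n$ uniformly from the solutions of
$$\sum_jc_j(i)\,\pi(g_j)=\Phi(x_i). \tag{8}$$
Put $g(i)=g_1^{c_1(i)}\cdots g_n^{c_n(i)}$. Then $\pi(g(i))=\pi(h_{x_i})$. Since $H_1$ is normal, $h_{x_i}\in H_0\,g(i)\,H_1$. So there is $\nu_i\in H_1$, chosen as a function of $x_i$ and $c(i)$, with $p_0\,g(i)\,\nu_i=p_0h_{x_i}$. The log $L_x$ has four parts.

1. The word $e$ is written on every key, which brings it to $p_0$.
2. For $j=1,\dots,n$ there is a sum block with word $g_j$ and total $(c_j(i))_i$. Key $i$ is now at $p_0g(i)$.
3. The switches are set to produce $\nu_i$ on key $i$. It is now at $p_0h_{x_i}$.
4. An overwrite block with the words $f_q$ and $y=e$ selects $f_{x_i}$ on key $i$. By (7), the key ends at $x_i$.

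Pad with null lines to length $T$. There are $O(1)$ blocks, drawn independently given $x$ and $c$. Each has $O(K^5\log K)$ lines and fails to have its stated effect with probability $O(K^{-2})$. This proves (a).

**The simulation.** Condition on $c$ and replace every block by its simulator. By Lemma 10 the error is $O(K^{-2})$ and the expected number of requests is $O(B\log^3K)$. A request is a lookup of $x_i$, a linear query to $c$, or a lookup of a switch bit. A switch bit of key $i$ is obtained from one lookup of $x_i$ and $n$ linear queries that read $c(i)$.

It remains to answer the linear queries to $c$. By (8), $c$ is uniform on a coset of the kernel $R$ of a surjection onto $G^K$. The characters in $R^\perp$ are those that factor through $G^K$. By Lemma 16, each linear query to $c$ can be answered exactly with at most one counter query. This proves (b). ∎

## 5 Related work

**Agent memory.** Guo and Guo [1] define the recursive memories and the access process that motivate this paper. They show that a pair of noncommuting updates defeats retention that ignores order. Theorem 7 starts from such a pair, requires one update to be repeatable, and constrains every procedure of bounded width.

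**Streaming algorithms and linear sketches.** Li, Nguyen and Woodruff [2] reduce algorithms for additive updates on very long streams to linear sketches, and Ai, Hu, Li and Woodruff [3] treat several passes. Hosseini, Lovett and Yaroslavtsev [4] obtain polynomial stream lengths for modular updates. Jiang, Liu and Yu [6] obtain polynomial-length versions for integer updates. Proposition 15 is an interactive form of the result of [4], and the use of many random shares and their large Fourier coefficients comes from there. Kallaugher and Price [5] show that such equivalences can fail on short streams.

**Streams with resets.** Work on resets and forgetting gives algorithms and lower bounds for particular statistics [7, 8, 9]. Cohen, Gribelyuk, Nelson and Stemmer [9] observe that the known algorithms are built on sampling. Theorem 7 gives a general reason in the finite-state case.

**Lifting.** Göös, Pitassi and Watson [10] lift randomized query bounds to two-party communication with a large gadget. Fei, Minzer and Wang [11] transfer specific query bounds to multi-pass streaming. Here the update rule itself serves as the gadget. The gap between biases and squared biases is that between exact and noisy queries, studied by Ben-David and Blais [13]. Delaying a query until two laws disagree appears in Gavinsky, Lee, Santha and Sanyal [14]. The masks of Proposition 17 are related to stifling gadgets for parity decision trees [15].

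**Automata and communication.** Width measures crossing sequences in the sense of Hennie [16]. Tesson and Thérien [17] classify the two-party complexity of a single regular language by its monoid. Our results concern arbitrary tasks on many interleaved copies. The group $eMe$ is classical in semigroup theory. The hypothesis of Theorem 7 says that the syntactic monoid of the decision lies outside the class $\mathbf{ZG}$, which also appears in work on dynamic membership [18].

## 6 Discussion

**What to build.** For a strongly connected rule and long worst-case logs, a memory needs only two components to be near optimal in width. It runs the exact rule on selected keys, and it maintains whatever modular counters the rule has. What is left to design or learn is the choice of queries. Since the queries are adaptive, carrying them out may take several passes or access to the archive.

**Domain of validity.** The hard logs are adversarial and have length of order $K^5\log K$. Short or natural logs may allow more compression, so the theorems do not explain any particular benchmark score. The rule is fixed, and the constants may grow quickly with its size. Computation is not charged. A model that attends to the whole log has large width and is not usefully constrained. We do not determine the exact power of a single pass, or whether the factor $\log^3K$ is needed. For rules that are not strongly connected, only the tasks of Theorem 7 are characterized.

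## References

1. T. Guo and C. Guo. Agent memory as rate-limited filtering: explicit state outlasts long context beyond a reader-dependent horizon. arXiv:2611.02361, 2026.
2. Y. Li, H. L. Nguyen and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. STOC, 2014.
3. Y. Ai, W. Hu, Y. Li and D. P. Woodruff. New characterizations in turnstile streams with applications. CCC, 2016.
4. K. Hosseini, S. Lovett and G. Yaroslavtsev. Optimality of linear sketching under modular updates. CCC, 2019.
5. J. Kallaugher and E. Price. Separations and equivalences between turnstile streaming and linear sketching. STOC, 2020.
6. C. Jiang, Y. Liu and H. Yu. Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams. Preprint, 2026.
7. A. Pavan, S. Chakraborty, N. V. Vinodchandran and K. S. Meel. On the feasibility of forgetting in data streams. PODS, 2024.
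8. H. Lin, H.-A. Nguyen, W. Swartworth and D. P. Woodruff. Unbiased insights: optimal streaming algorithms for $\ell_p$ sampling, the forget model, and beyond. arXiv:2508.07067, 2025.
9. E. Cohen, E. Gribelyuk, J. Nelson and U. Stemmer. Adaptively robust resettable streaming. arXiv:2601.21989, 2026.
10. M. Göös, T. Pitassi and T. Watson. Query-to-communication lifting for BPP. FOCS, 2017.
11. Y. Fei, D. Minzer and S. Wang. Near-optimal space lower bounds for streaming CSPs. arXiv:2604.01400, 2026.
12. Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. Journal of Computer and System Sciences, 2004.
13. S. Ben-David and E. Blais. A tight composition theorem for the randomized query complexity of partial functions. FOCS, 2020.
14. D. Gavinsky, T. Lee, M. Santha and S. Sanyal. A composition theorem for randomized query complexity via max-conflict complexity. ICALP, 2019.
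15. A. Chattopadhyay, N. S. Mande, S. Sanyal and S. Sherif. Lifting to parity decision trees via stifling. ITCS, 2023.
16. F. C. Hennie. One-tape, off-line Turing machine computations. Information and Control, 1965.
17. P. Tesson and D. Thérien. Complete classifications for the communication complexity of regular languages. Theory of Computing Systems, 2005.
18. A. Amarilli, L. Jachiet and C. Paperman. Dynamic membership for regular languages. ICALP, 2021.
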